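# How Many Instruments Does lvLiNGAM Need? Statistical and Computational Thresholds for Underspecified Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In latent variable linear non-Gaussian acyclic models (lvLiNGAM), one instrument can generically identify the effects of many treatments. We determine what this costs in data and in computation. For a class of instrumental variable graphs with $k$ treatments and an arbitrary pattern of instrument edges, the minimax sample complexity is $e^{2\rho}$ up to a factor polynomial in $k$. The exponent $\rho$ is a weighted Hall ratio of the graph. With one instrument and one confounder per treatment, this gives $4^k$ samples. At smaller sample sizes, a minimum cut separates effects that can be estimated at the parametric rate from effects that, on average, can only be guessed. When each of $s\le ck/\log k$ instruments acts on every treatment, $\exp(\tilde\Theta(k/s))$ samples are necessary and sufficient, but polynomial-time estimation takes $\exp(\tilde\Theta(k/\sqrt s))$ samples. The computational lower bound assumes the exponential hardness of Learning With Errors. All other results are unconditional.

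## 1. Introduction

Instrumental variables are a standard way to learn causal effects under hidden confounding. In linear models, two-stage least squares (TSLS) needs as many instruments as treatments. This requirement often fails in biology, where a few perturbations act on many genes or microbial species (Ailer et al., 2023).

Non-Gaussian noise offers a way around it. In the linear non-Gaussian acyclic model (Shimizu et al., 2006) with latent variables (Hoyer et al., 2008), the distribution confines each confounded effect to a finite list. Tramontano et al. (2024) observed that one instrument generically selects the right entry from all the lists at once. Tramontano et al. (2025, Thm. 3.7, Alg. 5) turned this into a consistent estimator. They compute the lists from higher-order cumulants and search through all combinations for the one that best fits the instrument equation. Their experiments use two treatments.

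These results show that population identifiability places almost no demand on the number of instruments. They leave open how many instruments are needed with $n$ observations, where the instruments should act, and whether the search can be avoided. This paper answers these questions.

### 1.1. Contribution

Call a confounder *private* if its only children are one treatment and the outcome. Let $l_i$ be the number of private confounders of treatment $i$, and let $\operatorname{ins}(S)$ be the set of instruments with a child in a set $S$ of treatments. Generic validity of the TSLS rank condition is equivalent to Hall's condition, $|S|\le|\operatorname{ins}(S)|$ for all $S$. We find its counterpart for lvLiNGAM.

1. **A necessary and sufficient criterion** (Theorem 3.4). Up to a polynomial factor in $k$ multiplying $n$, all effects can be estimated from $n$ samples if and only if
$$\sum_{i\in S}\log(1+l_i)\;\le\;|\operatorname{ins}(S)|\cdot\tfrac12\log n\qquad\text{for every set } S \text{ of treatments.}$$
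The lower bound covers all estimators, including those that do not use cumulants.

2. **What can be learned when the criterion fails** (Theorem 3.7). A minimum cut defines a core of treatments. Every effect outside the core can be estimated. Inside it, no estimator does appreciably better on average than guessing from the lists.

3. **The sample complexity of efficient estimation** (Theorems 3.9 and 3.11). Suppose that all $s$ instruments act on all $k$ treatments. We give a polynomial-time estimator that uses $\exp(\tilde O(k/\sqrt s))$ samples. Under a quantitative Learning With Errors (LWE) assumption, this exponent is optimal up to logarithmic factors for all $s\le ck/\log k$. At the upper end of this range, polynomially many samples determine the effects, while efficient estimators need $\exp(\tilde\Theta(\sqrt k))$.

## 2. Problem Definition

### 2.1. Notation

We write $[k]=\{1,\dots,k\}$ and identify treatments and instruments with their indices. For a set $J$ of instruments, $\operatorname{ch}(J)$ is the set of their children. Logarithms are natural, and $\tilde O,\tilde\Theta$ hide powers of $\log k$. Entropy, mutual information and total variation distance are denoted by $H$, $\operatorname{MI}$ and $\operatorname{TV}$. In a joint cumulant, $U[a]$ means that the argument $U$ is repeated $a$ times.

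Throughout, we fix integers $l\ge1$ and $r\ge 2l+2$ and a real number $K\ge2$. The constants $C,C_0,C_1,\dots$ depend only on $(l,r,K)$. Apart from $C_0$, they may change between proofs.

### 2.2. Model

**Definition 2.1.** An *IV graph* $\mathcal G$ is a directed acyclic graph on instruments $I^1,\dots,I^s$, treatments $T^1,\dots,T^k$, an outcome $Y$ and latent nodes, with $k\ge2$ and $1\le s\le k$, such that:

1. instruments and latent nodes have no parents, and $Y$ has no children;
2. the parents of $Y$ are exactly the treatments and the latent nodes;
3. each latent node has a treatment child, and none of its treatment children is an ancestor of another;
4. each treatment has at most $l$ latent parents.

Thus the instrument edges are arbitrary, treatments may cause one another, and confounders may be shared. The graph is known to the statistician.

Each variable is a linear function of its parents plus a noise $N_u$, and the noises are independent. Let $P_i$ consist of $T^i$ and its latent parents. Let $Q_i\subseteq P_i$ consist of $T^i$ and its private confounders, so that $|Q_i|=1+l_i$. Write $b_{Y,u}$ for the total effect of $u$ on $Y$. The target is the vector $\beta$ with entries $\beta_i=b_{Y,T^i}$. The model reads

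$$\begin{aligned}\mathbf T&=\mathbf D\mathbf T+\Pi\mathbf I+\mathbf U,& U_i&=\sum_{u\in P_i}\gamma_{iu}N_u,\\ Y&=y^\top\mathbf I+R,\quad y=\Pi^\top\beta,\qquad& R&=N_Y+\sum_{u\in P_1\cup\dots\cup P_k}b_{Y,u}N_u .\end{aligned}\tag{1}$$

We scale the private confounders so that $\gamma_{iu}=1$ for $u\in Q_i$, and we set $\gamma_{iu}=0$ for $u\notin P_i$. The effects $b_{Y,u}$ in (1) are a unitriangular linear function of the edge weights into $Y$, so they are free parameters. The *slopes* at treatment $i$ are $\theta_{iu}=b_{Y,u}/\gamma_{iu}$ for $u\in P_i$.

We call $\Pi=(\pi_{ij})\in\mathbb R^{k\times s}$ the *first stage*. The remaining parameters, together with the noise laws, form the *second stage* $\omega$.

**Definition 2.2.** A second stage is *regular* if the following conditions hold.

1. All noises are centered and satisfy $\mathbb E N_u^{2r}\le K$. Instruments have variance one. The noises of treatments and latent nodes satisfy $\operatorname{Var}(N_u)\ge1/K$ and $|\operatorname{cum}(N_u[r])|\ge1/K$.
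2. The $b_{Y,u}$ in (1) and the entries of $\mathbf D$ and $(\mathrm{Id}-\mathbf D)^{-1}$ are at most $K$ in absolute value. For $u\in P_i$ we have $1/K\le|\gamma_{iu}|\le K$. Any two slopes at the same treatment differ by at least $1/K$.
3. $N_Y$ has an absolutely continuous density with Fisher information at most $K$.

Conditions 1 and 2 make the usual genericity assumptions quantitative. Condition 3 is used only for lower bounds.

We take $K$ large enough that every IV graph has a regular second stage. To construct one, use standardized Gamma noise of shape 3, set $\mathbf D=0$, and assign distinct slopes from $[l+1]$ at each treatment. For a shared confounder, realize these slopes by $b_{Y,u}=1$ and $\gamma_{iu}=1/\theta_{iu}$.

### 2.3. Identifiability from Finite Samples

Generic identifiability disregards a null set of coefficients. With finite samples we disregard a set of small probability instead. The weights $\pi_{ij}$ on the instrument edges are drawn independently from a density $f$. We assume that $f$ has total variation at most $K$ as a function on $\mathbb R$, and second moment at most $K$. Gaussian and uniform densities are examples. Probabilities refer to both $\Pi$ and $n$ independent observations of $(\mathbf I,\mathbf T,Y)$.

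An estimator *resolves* effect $i$ if $|\hat\beta_i-\beta_i|<1/(2K)$. The *sample complexity* $n^*(\mathcal G)$ is the least $n\ge1$ for which some estimator resolves all $k$ effects with probability at least $2/3$, for every regular $\omega$.

Our lower bounds hold at every regular second stage, in the following sense. A *branch* is an element $x\in Q_1\times\dots\times Q_k$. Obtain $\omega^x$ from $\omega$ by exchanging, for each $i$, the noise law and the effect on $Y$ of $T^i$ with those of $x_i$. This is the column swap of Hoyer et al. (2008) and Salehkaleybar et al. (2020). The second stage $\omega^x$ is regular, it gives $(\mathbf I,\mathbf U,R)$ the same law as $\omega$, and its effect vector is $\beta(x)=(\theta_{i,x_i})_{i\in[k]}$.

In the *random-branch experiment at $\omega$*, the branch $x$ is uniform and independent of $\Pi$, and the data come from $(\Pi,\omega^x)$. The *advantage* of an estimator on a nonempty set $S\subseteq[k]$ is

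$$\operatorname{Adv}(S)=\frac1{|S|}\sum_{i\in S}\Big(\mathbb P(\text{effect } i\text{ is resolved})-\frac1{1+l_i}\Big).$$

Guessing uniformly from the lists $(\theta_{iu})_{u\in Q_i}$ has advantage zero.

## 3. Main Results

Section 3.1 gives the graphical criterion, Section 3.2 treats smaller samples, and Section 3.3 treats efficient estimators. We begin with two lemmas, proved in Appendix B. Together they say that the data reveal the lists, and that the only information on the branch is the vector $y$, known to precision about $n^{-1/2}$.

Fix a regular $\omega$. For any $y\in\mathbb R^s$, let $\mathsf P_{\Pi,y}$ be the law of $n$ independent copies of
$$\big(\mathbf I,\ (\mathrm{Id}-\mathbf D)^{-1}(\Pi\mathbf I+\mathbf U),\ y^\top\mathbf I+R\big).\tag{2}$$
Under $(\Pi,\omega^x)$, the sample has law $\mathsf P_{\Pi,y}$ with $y=\Pi^\top\beta(x)$.

**Lemma 3.1.** For all $\Pi,y,y'$, we have $\operatorname{TV}(\mathsf P_{\Pi,y},\mathsf P_{\Pi,y'})\le\frac12\sqrt{nK}\,\|y-y'\|_2$.

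Let $m=\sum_i(1+l_i)$, and index vectors $z\in\mathbb R^m$ by the pairs $(i,u)$ with $u\in Q_i$. Put $\beta(z)_i=\sum_u z_{iu}\theta_{iu}$, and identify a branch with its indicator vector. Given estimates $\hat\Pi,\hat y,\hat\theta$, define $\hat\beta(z)$ in the same way and set
$$\operatorname{res}(z)=\hat\Pi^\top\hat\beta(z)-\hat y .$$

**Lemma 3.2.** There is a constant $C_0$ with the following property. Let $\delta\in(0,1/2]$ and suppose that $\varepsilon_n:=(k/\delta)^{C_0}n^{-1/2}\le1$. For every regular $\omega$, with probability at least $1-\delta/2$, the output of the polynomial-time Algorithm 1 satisfies $|\hat\theta_{iu}-\theta_{iu}|\le\varepsilon_n$ for all $i$ and $u\in Q_i$, and
$$\big\|\operatorname{res}(z)-\Pi^\top(\beta(z)-\beta)\big\|_\infty\le\varepsilon_n\max(1,\|z\|_\infty)\qquad\text{for all } z\in\mathbb R^m.\tag{3}$$
The labeling of each estimated list by $Q_i$ is unknown to the algorithm.

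We also need an anti-concentration bound. The variation bound on $f$ implies $f\le K/2$. Hence, if $v\in\mathbb R^k$ is fixed and $|v_i|\ge\kappa$ for some child $i$ of instrument $j$, then
$$\mathbb P\big(|(\Pi^\top v)_j|\le\varepsilon\big)\le K\varepsilon/\kappa .\tag{4}$$
For different $j$, these events are independent.

### 3.1. A Graphical Criterion for the Sample Complexity

**Definition 3.3.** For $S\subseteq[k]$, let $h(S)=\sum_{i\in S}\log(1+l_i)$. The *load* of $\mathcal G$ is
$$\rho(\mathcal G)=\max_{S:\,h(S)>0}\frac{h(S)}{|\operatorname{ins}(S)|},$$
with $\rho(\mathcal G)=0$ if there is no private confounder.

The load is infinite exactly when some treatment has a private confounder and no instrument parent. Changing the branch at that treatment leaves the distribution unchanged, so its effect is not identifiable. In all other cases, the load determines the sample complexity.

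**Theorem 3.4.** Let $\mathcal G$ be an IV graph with load $\rho<\infty$, let $\omega$ be regular, and let $\delta\in(0,1/2]$.

1. If $n\ge(k/\delta)^Ce^{2\rho}$, then with probability at least $1-\delta$, Algorithm 2 returns $\hat\beta$ with $\|\hat\beta-\beta\|_\infty\le\varepsilon_n<1/(2K)$.
2. If $n\le(k/\delta)^{-C}e^{2\rho}$, then in the random-branch experiment at $\omega$, every estimator resolves all effects with probability at most $\delta$. This holds even if the estimator is given $\omega$ and $\Pi$.

Consequently, for a larger constant $C$,
$$k^{-C}e^{2\rho(\mathcal G)}\le n^*(\mathcal G)\le k^{C}e^{2\rho(\mathcal G)}.$$

*Proof.* Part 1 is the case $\tau=\rho$ of Theorem 3.7(1) below. Part 2 is vacuous if $\rho=0$. Otherwise, let $S$ attain the load and put $J=\operatorname{ins}(S)$, which is nonempty.

By Markov's inequality, all $|\pi_{ij}|$ are at most $M=2k\sqrt{K/\delta}$ with probability at least $1-\delta/4$. Condition on such a $\Pi$ and on the coordinates of $x$ outside $S$. Let $\varepsilon=\delta/\sqrt{nKk}$, and round $y=\Pi^\top\beta(x)$ down to the grid $\varepsilon\mathbb Z^s$. By Lemma 3.1, this changes the law of the sample by at most $\delta/2$.

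Only the coordinates of $y$ in $J$ depend on $x_S$, and each is bounded by $kKM$. The rounded vector therefore takes at most $(2kKM/\varepsilon+2)^{|J|}$ values. An output resolves all effects for at most one branch. So, after rounding, the success probabilities of the branches that share a value sum to at most one.

There are $e^{h(S)}=e^{\rho|J|}$ choices of $x_S$. The average success probability after rounding is thus at most
$$\big((2kKM/\varepsilon+2)\,e^{-\rho}\big)^{|J|}\le\big((k/\delta)^{C_1}\sqrt n\,e^{-\rho}\big)^{|J|}\le\delta/4$$
for $C$ large. The three contributions sum to $\delta$. ∎

**Example 3.5.** Suppose that every instrument acts on every treatment and that each treatment has $l$ private confounders. Up to a polynomial factor, $n^*=(l+1)^{2k/s}$. For $s=l=1$, this is the $k$-treatment version of the graph in Tramontano et al. (2025, Fig. 4), and the sample complexity is $4^k$. Polynomially many samples suffice if and only if $s=\Omega(k/\log k)$.

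**Remark 3.6** (Designed instruments). The proof of part 2 applies to every fixed first stage with entries bounded by $M$. Careful tuning of bounded instrument strengths therefore cannot improve the exponent.

### 3.2. Below the Threshold

For $\tau\ge0$, the function $S\mapsto h(S)-\tau|\operatorname{ins}(S)|$ is supermodular, so it has a smallest maximizer $S_\tau$. We call $S_\tau$ the *core* and put $J_\tau=\operatorname{ins}(S_\tau)$. The core is empty if and only if $\tau\ge\rho(\mathcal G)$. Each of its treatments has $l_i\ge1$.

The core is found by one minimum cut (Picard, 1976). Join a source to treatment $i$ with capacity $\log(1+l_i)$, each treatment to its instruments with infinite capacity, and each instrument to a sink with capacity $\tau$.

**Theorem 3.7.** Let $\mathcal G$ be an IV graph, let $\omega$ be regular, and let $\tau\ge0$.

1. If $\delta\in(0,1/2]$ and $n\ge(k/\delta)^Ce^{2\tau}$, then with probability at least $1-\delta$, Algorithm 2 satisfies $|\hat\beta_i-\beta_i|\le\varepsilon_n<1/(2K)$ for all $i\notin S_\tau$.
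2. If $\eta\in(0,1)$, $S_\tau\ne\emptyset$ and $n\le k^{-C/\eta^2}e^{2\tau}$, then every estimator has $\operatorname{Adv}(S_\tau)\le\eta$ in the random-branch experiment at $\omega$.

*Proof.* Comparing $S_\tau$ with $S_\tau\cup S$ and with $S_\tau\setminus\operatorname{ch}(J)$ gives
$$h(S)\le\tau\,|\operatorname{ins}(S)\setminus J_\tau|\qquad\text{for } S\subseteq[k]\setminus S_\tau,\tag{5}$$
$$h(S_\tau\cap\operatorname{ch}(J))\ge\tau|J|\qquad\text{for } J\subseteq J_\tau.\tag{6}$$
Part 2 is derived from (6) in Appendix B.3. Here we prove part 1.

On the event of Lemma 3.2, the true branch has residual at most $\varepsilon_n$ in the maximum norm. The branch $\hat x$ that minimizes the residual therefore satisfies $\|\Pi^\top(\beta(\hat x)-\beta)\|_\infty\le2\varepsilon_n$. The coordinates outside $J_\tau$ depend only on the restriction of $\hat x$ to $[k]\setminus S_\tau$.

Consider any such restriction that differs from the truth on a set $S\ne\emptyset$, and put $J=\operatorname{ins}(S)\setminus J_\tau$. Since $h(S)>0$, (5) shows that $J\ne\emptyset$. By (4) with $\kappa=1/K$, the restriction meets the bound $2\varepsilon_n$ in all coordinates of $J$ with probability at most $(2K^2\varepsilon_n)^{|J|}$.

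All restrictions with the same $J$ agree with the truth outside the set $\{i\notin S_\tau:\operatorname{ins}(\{i\})\subseteq J\cup J_\tau\}$. By (5) applied to this set, there are at most $e^{\tau|J|}$ of them. The probability that some wrong restriction meets the bound is therefore at most
$$\sum_{\emptyset\ne J\subseteq[s]}(2K^2\varepsilon_ne^\tau)^{|J|}=(1+2K^2\varepsilon_ne^\tau)^s-1 .$$
For $C$ large, this is at most $\delta/2$, and $\varepsilon_n<1/(2K)$. ∎

**Remark 3.8** (The average in part 2 is needed). Let $s=p^2$. Let each instrument act on $T^1$ and on $p$ treatments of its own, with all $l_i=1$ and $f$ standard Gaussian. For $\tau=p\log2$, the core contains every treatment. Yet $s^{-1}\sum_j\pi_{1j}y_j$ has mean $\beta_1$ and variance $O(1/p)$, so this one effect can be resolved from polynomially many samples.

### 3.3. Efficient Estimators

The graph has a *complete first stage* if every instrument is a parent of every treatment. In that case, the search in Algorithm 2 can take time far beyond any polynomial in the sample size of Theorem 3.4. Lattice reduction avoids the search at the price of more data.

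**Theorem 3.9.** Let $\mathcal G$ have a complete first stage, let $\omega$ be regular, and let $\delta=1/k$. If
$$n\ge\exp\Big(C\,k\sqrt{\tfrac{\log k}{s}}\Big),$$
then Algorithm 3 runs in time polynomial in $n$ and achieves $\|\hat\beta-\beta\|_\infty\le\varepsilon_n<1/(2K)$ with probability at least $1-1/k$.

The proof is in Appendix B.4. The exponent is about $\sqrt s$ times that of Example 3.5. We now show that this loss cannot be avoided.

For integers $d,t$, let $q=2^t$. Let $\mathbf A$ be uniform on $\mathbb Z_q^{d\times d}$, and let the entries of $w,e\in\mathbb Z^d$ be independent $\mathcal N(0,d^2)$ variables rounded to integers. The problem $\operatorname{LWE}(d,t)$ is to distinguish $(\mathbf A,\mathbf Aw+e\bmod q)$ from $(\mathbf A,v)$ with $v$ independent and uniform. This is the problem of Regev (2009) in the short-secret form of Applebaum et al. (2009).

**Assumption 3.10.** There is $c_0>0$ such that, for all large $d$ and all $t$ with $3\log_2d\le t\le\sqrt d$, no Boolean circuit of size $2^{c_0d/t}$ solves $\operatorname{LWE}(d,t)$ with distinguishing advantage $d^{-3}$.

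The best known attacks take time $2^{O((d/t)\log d)}$. The assumption says that their exponent cannot be improved by more than a logarithmic factor.

An estimator is *$\alpha$-efficient* if it is computed by a randomized Boolean circuit of size at most $(nk)^\alpha$. The circuit reads the data in a fixed-point binary format of its choice, rounded down and clipped, and writes its output in binary. Every polynomial-time estimator is $\alpha$-efficient for some $\alpha$.

**Theorem 3.11.** Suppose that Assumption 3.10 holds. For every $\eta\in(0,1)$ there is $c_1>0$, and then for every $\alpha\ge1$ there is $c_2>0$, such that the following holds for all large $k$. Let $\mathcal G$ have a complete first stage and $l_i\ge1$ for all $i$, and let $\omega$ be any regular second stage. If
$$s\le\frac{c_1k}{\log k}\qquad\text{and}\qquad n\le\exp\Big(\frac{c_2\,k}{\sqrt s\,\log k}\Big),$$
then every $\alpha$-efficient estimator has $\operatorname{Adv}([k])\le\eta$ in the random-branch experiment at $\omega$.

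The proof is in Appendix B.5. It writes LWE vectors into the low-order digits of the first stage. An efficient estimator cannot tell this first stage from a generic one, but $y$ now carries only $O(d\log k)$ bits about the branch. Each coefficient holds about $d/s$ digits of $t\approx\sqrt s$ bits. The precision covered by the digits and the security exponent $d/t$ are then both about $d/\sqrt s$.

The hardness holds for a typical first stage drawn from any admissible density, and it does not rely on specially chosen confounding. Some restriction on $s$ is necessary, as the next result shows. It applies a known bound for box relaxations (Mangasarian and Recht, 2011; Chandrasekaran et al., 2012) and is proved in Appendix B.6.

**Proposition 3.12.** Suppose that the first stage is complete and standard Gaussian, $\omega$ is regular, and all $l_i\le1$. If $\sqrt s\ge\sqrt{k/2}+\sqrt{2\log(2k)}+2$ and $n\ge k^C$, then Algorithm 1 followed by one linear program resolves all effects with probability at least $1-1/k$.

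The table summarizes the sample complexity for a complete Gaussian first stage with one private confounder per treatment. The constant $c$ is small, and the efficient lower bounds in the middle rows use Assumption 3.10.

| Instruments $s$ | Any estimator | Efficient estimators |
|---|---|---|
| $1$ | $4^k k^{\pm O(1)}$ | $4^k k^{\pm O(1)}$ |
| $k^a$, $0<a<1$ | $\exp\Theta(k^{1-a})$ | $\exp\tilde\Theta(k^{1-a/2})$ |
| $ck/\log k$ | $k^{O(1)}$ | $\exp\tilde\Theta(\sqrt k)$ |
| $0.51k$ | $k^{O(1)}$ | $k^{O(1)}$ |

**Remark 3.13** (Targeted instruments). In Example 3.5, let the instruments act instead on $s$ disjoint blocks of $k/s$ treatments. The load is unchanged. Algorithm 2 now splits into $s$ searches of size $e^\rho$, so it is efficient at the statistical threshold. Broad and targeted instruments have the same statistical exponent, but only the broad ones create a computational gap.

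## 4. Estimation

Algorithm 1 computes the lists. Step 2 is Prony's method. Step 3 uses the other treatments as proxies to discard the slopes of shared confounders. This is why only private confounders enter the load.

**Algorithm 1 (Candidate lists).**

1. Regress each $T^i$ on its observed parents to obtain $\hat{\mathbf D}$ and $\hat\Pi$. Let $\hat y$ be the sample mean of $Y\mathbf I$. Form plug-in estimates of the order-$r$ cumulants of $\mathbf U=(\mathrm{Id}-\mathbf D)\mathbf T-\Pi\mathbf I$ and $R=Y-y^\top\mathbf I$, and use them below.
2. For each $i$, put $p=|P_i|$ and $c_a=\operatorname{cum}(U_i[r-a],R[a])$. Solve
$$\sum_{a'=0}^{p-1}c_{a+a'}\lambda_{a'}=-c_{a+p}\qquad(0\le a<p),$$
and compute the roots $\hat\theta_{iu}$ of $\theta^p+\sum_{a<p}\lambda_a\theta^a$.
3. For each $i$ and each $i'\ne i$, solve
$$\sum_u w_u^{i'}\hat\theta_{iu}^{\,a}=\operatorname{cum}(U_{i'},U_i[r-1-a],R[a])\qquad(0\le a<p).$$
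Keep the $1+l_i$ roots with the smallest values of $\max_{i'\ne i}|w_u^{i'}|$.

Algorithm 2 is a variant of the search in Tramontano et al. (2025, Algs. 5 and 6), applied to the reduced lists. It does not need to know $\tau$.

**Algorithm 2 (Exhaustive selection).** Run Algorithm 1. Find a branch $\hat x$ that minimizes $\|\operatorname{res}(x)\|_\infty$, and return $\hat\beta(\hat x)$.

**Algorithm 3 (Lattice selection).**

1. Set $\nu=\lceil k\sqrt{(\log k)/s}\,\rceil$. If $\nu\ge k$, return the output of Algorithm 2.
2. Run Algorithm 1. Apply Lemma A.2 with block size $\nu$ to the lattice $\{(z,\varepsilon_n^{-1}\hat\Pi^\top\hat\beta(z)):z\in\mathbb Z^m\}$ and the target $(0,\varepsilon_n^{-1}\hat y)$. Let $\hat z$ be the coefficient vector found.
3. For each $i$, return the candidate $\hat\theta_{iu}$ nearest to $\hat\beta(\hat z)_i$.

The vector $\hat z$ need not be a branch, because the slopes may satisfy integer relations. The final rounding makes any arithmetic assumption on the slopes unnecessary.

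## 5. Related Work

The finite ambiguity of effects in lvLiNGAM is described by Hoyer et al. (2008) and Salehkaleybar et al. (2020). Tramontano et al. (2024) characterize the generically identifiable effects. On our graphs, their criterion for identifying all of $\beta$ reduces to $\rho<\infty$, so Theorem 3.4 is a quantitative refinement of it. Schkoda et al. (2024) obtain the candidate effects as roots of cumulant polynomials, and Cai and Hara (2026) build on this for structure learning. Nath and Yuan (2026) recover slopes from Hankel matrices of a single cumulant order, as in step 2 of Algorithm 1. The closest work is Tramontano et al. (2025), from which we take the plan of listing candidates and selecting among them with instruments. To our knowledge, neither the sample complexity nor the computational complexity of this selection was previously known.

Other approaches to underspecified instruments estimate a projection of the effect (Ailer et al., 2023) or assume that it is sparse (Pfister and Peters, 2022). Schulman and Srivastava (2016) show that identifiable effects in discrete models can be badly conditioned. Dörfler et al. (2024) study the complexity of deciding identifiability, and Bhattacharya and Sen (2025) study computational barriers under interference. In our setting identifiability is easy to decide, and the hardness concerns estimation at typical parameters.

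The selection step is a noisy vector subset-sum problem. Our counting and collision arguments follow those for random subset sum (Impagliazzo and Naor, 1996), adapted to an arbitrary bipartite graph. Theorem 3.7 resembles the all-or-nothing transition of Reeves et al. (2019). Algorithm 3 and its analysis follow Lagarias and Odlyzko (1985), Frieze (1986) and Gamarnik and Zadik (2018).

Our hardness proof uses the lossiness method of Goldwasser et al. (2010) and Micciancio and Peikert (2013). It also uses the view of a subset sum as a vector sum with carries, found in Lyubashevsky et al. (2010). Vafa and Vaikuntanathan (2025) derive hardness of number partitioning and the symmetric perceptron from lattice assumptions. Those problems have many solutions and no planted one, whereas ours asks for a planted solution that the data determine uniquely.

## 6. Conclusion

Non-Gaussianity can replace instruments at a definite rate. Each instrument supplies about $\frac12\log n$ nats, each treatment requires $\log(1+l_i)$ nats, and Hall's condition decides whether the supply can meet the demand. When instruments act broadly, the LWE assumption implies that efficient estimation multiplies the exponent of the sample size by about $\sqrt s$.

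The results have limits. The number of latent parents per treatment is bounded, and the polynomial factors are not optimized. The computational exponent is determined only up to logarithmic factors. Whether efficient estimation from polynomially many samples is possible between $ck/\log k$ and $k/2$ instruments is not settled here.

## A. Notions from Information Theory and Computation

We use the following published facts.

**Lemma A.1** (Cover and Thomas, 2006).

1. An integer-valued variable $W$ satisfies $H(W)\le\frac12\log\big(2\pi e(\mathbb EW^2+\frac1{12})\big)$.
2. If $x_1,\dots,x_k$ are independent, then $\sum_i\operatorname{MI}(x_i;Z)\le\operatorname{MI}((x_1,\dots,x_k);Z)$.
3. The law of $(x,Z)$ is within total variation $\sqrt{\operatorname{MI}(x;Z)/2}$ of the product of its marginals.
4. If $W,W'$ are discrete and are independent and identically distributed given $Z$, then $H(W\mid Z)\ge-\log\mathbb P(W=W')$.

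**Lemma A.2.** Given a basis of a rational lattice of rank $m$, a rational target and an integer $2\le\nu\le m$, one can find a lattice vector whose distance to the target is at most $m^{O(m/\nu)}$ times the minimum. The running time is $2^{O(\nu)}$ times a polynomial in the input length.

This combines block reduction (Schnorr, 1987; Gama and Nguyen, 2008), a single-exponential shortest vector algorithm (Micciancio and Voulgaris, 2013), and the reduction from approximate closest vectors to approximate shortest vectors (Dubey and Holenstein, 2011).

**Lemma A.3** (Muroga, 1971). A threshold function of $p$ bits with real weights can be written with integer weights of $O(p\log p)$ bits. In particular, it has a Boolean circuit of size polynomial in $p$.

**Lemma A.4** (Gordon, 1988; Chandrasekaran et al., 2012, §3). Let $\mathbf G$ be an $s\times k$ standard Gaussian matrix, let $g$ be a standard Gaussian vector in $\mathbb R^k$, and let $\Omega$ be a closed subset of the unit sphere. For $a>0$, with probability at least $1-e^{-a^2/2}$,
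$$\min_{v\in\Omega}\|\mathbf Gv\|_2\ge\sqrt s-1-\mathbb E\max_{v\in\Omega}g^\top v-a .$$

## B. Additional Proofs

### B.1. Proof of Lemma 3.1

Write $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and let $\varphi$ be the density of $N_Y$. The Fisher information bound gives $\|(\sqrt\varphi)'\|_2^2\le K/4$. Hence $d_H^2(\varphi,\varphi(\cdot-a))\le Ka^2/4$ for every shift $a$.

Condition on all noises except $N_Y$. Replacing $y$ by $y'$ in (2) shifts the last coordinate by $(y'-y)^\top\mathbf I$ and changes nothing else. For one observation, the squared distance is therefore at most
$$\tfrac K4\,\mathbb E\big((y'-y)^\top\mathbf I\big)^2=\tfrac K4\|y-y'\|_2^2 .$$
The claim follows because $d_H^2$ is subadditive over products and $\operatorname{TV}\le d_H$. ∎

### B.2. Proof of Lemma 3.2

In this proof, "poly" denotes a quantity bounded by $(k/\delta)^{C}$. We choose $C_0$ last, so we may assume that $n$ exceeds any given poly.

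*Moments.* With probability at least $1-\delta/4$, all $|\pi_{ij}|\le2k\sqrt{K/\delta}$. Condition on such a $\Pi$. By (1) and regularity, every observed variable has $L^{2r}$ norm at most poly. There are at most $(2k+2)^r$ mixed moments of order at most $r$. By Chebyshev's inequality, with probability at least $1-\delta/8$, all their empirical versions have error at most $\mathrm{poly}/\sqrt n$.

*Regressions.* By condition 3 of Definition 2.1, $U_i$ is independent of the observed parents of $T^i$. Row $i$ of $(\mathbf D,\Pi)$ is therefore given by the population regression.

The vector $(\mathbf I,\mathbf U)$ has covariance at least $\mathrm{Id}/K$, because each $U_i$ contains its own noise $N_{T^i}$. It is the image of $(\mathbf I,\mathbf T)$ under a matrix of norm at most poly. So the covariance of $(\mathbf I,\mathbf T)$, and each of its principal submatrices, has least eigenvalue at least $1/\mathrm{poly}$. Thus $\hat{\mathbf D}$ and $\hat\Pi$ have error $\mathrm{poly}/\sqrt n$. So does $\hat y$, since $y=\mathbb E[Y\mathbf I]$.

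Each order-$r$ cumulant of $(\mathbf U,R)$ is a polynomial in $\mathbf D,\Pi,y$ and the observed moments. It has bounded degree, bounded coefficients and at most poly terms. Its plug-in estimate therefore also has error $\mathrm{poly}/\sqrt n$.

*Roots.* Fix $i$ and write $\kappa_u=\operatorname{cum}(N_u[r])$. For $a\le2p-1\le r-1$, independence gives
$$c_a=\sum_{u\in P_i}w_u\theta_{iu}^a,\qquad w_u=\kappa_u\gamma_{iu}^r .$$
The Hankel matrix in step 2 has determinant $\prod_uw_u\prod_{u<u'}(\theta_{iu}-\theta_{iu'})^2\ne0$. The coefficients of $\prod_u(\theta-\theta_{iu})$ solve the system. With exact cumulants, the roots are therefore the slopes.

*Discarding shared confounders.* In the same way, the unique solution of the Vandermonde system in step 3 is
$$w_u^{i'}=\kappa_u\gamma_{i'u}\gamma_{iu}^{r-1}.$$
If $u\in Q_i$, this vanishes for every $i'\ne i$. Otherwise, it is at least $K^{-r-1}$ in absolute value for some $i'\ne i$.

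*Stability.* For each pair $(i,i')$, the tuple $(\theta_{iu},w_u,w_u^{i'})_{u\in P_i}$ lies in a compact set determined by $(p,r,K)$. On this set both linear systems are invertible, and the roots are real and simple. By the implicit function theorem and compactness, the sorted roots and the $w_u^{i'}$ are real, uniformly Lipschitz functions of the input cumulants in a neighborhood of fixed radius. Their estimates have error $\mathrm{poly}/\sqrt n$, so step 3 keeps exactly the roots indexed by $Q_i$.

Coordinate $j$ of the vector on the left of (3) equals
$$\sum_{i,u}z_{iu}(\hat\pi_{ij}\hat\theta_{iu}-\pi_{ij}\theta_{iu})-(\hat y_j-y_j).$$
This gives (3) for $C_0$ large.

*Running time.* With probability at least $1-\delta/8$, no data entry exceeds $n\cdot\mathrm{poly}$. It then suffices to read the data and compute the roots to $O(\log(nk/\delta))$ binary digits, and all steps take polynomial time. The failure probabilities sum to $\delta/2$. ∎

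### B.3. Proof of Theorem 3.7(2)

Write $S=S_\tau$ and condition on the coordinates of $x$ outside $S$. Put $\varepsilon=\eta/\sqrt{nKk}$ and $\sigma=\log(1/\varepsilon)>0$. For $C$ large, the hypothesis on $n$ gives
$$\tau-\sigma\ge\frac{C\log k}{4\eta^2}.\tag{7}$$
Let $W=\lfloor\Pi^\top\beta(x)/\varepsilon\rfloor\in\mathbb Z^s$. By Lemma 3.1, drawing the sample from $\mathsf P_{\Pi,\varepsilon W}$ changes the advantage by at most $\eta/2$. After this change, the sample depends on $x$ only through $(\Pi,W)$.

*An upper bound on the entropy.* Given $\Pi$, only the coordinates of $W$ in $J_\tau$ vary. Each has second moment at most $k^{O(1)}\varepsilon^{-2}$. Lemma A.1(1) gives
$$H(W\mid\Pi)\le|J_\tau|(\sigma+C_1\log k).\tag{8}$$

*A lower bound after revealing some coordinates.* For $B\subseteq S$, obtain $x'$ from $x$ by resampling the coordinates in $S\setminus B$, and let $W'$ be the corresponding vector. Let $J$ be the set of instruments in $J_\tau$ on all of whose children $x$ and $x'$ agree. Given $x$ and $x'$, (4) bounds the probability of $W=W'$ by $(K^2\varepsilon)^{|J_\tau|-|J|}$. Summing over the possible $J$,
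$$\mathbb P(W=W')\le\sum_{J\subseteq J_\tau}e^{-h((S\cap\operatorname{ch}(J))\setminus B)}\,(K^2\varepsilon)^{|J_\tau|-|J|}.\tag{9}$$

Now include each $i\in S$ in $B$ independently with probability $p=(\tau-\sigma)/(2l\tau)$. Write $h_i=\log(1+l_i)$, which exceeds $1/2$ on $S$. Then
$$\mathbb E_B\,e^{-h_i\mathbf 1[i\notin B]}=e^{-h_i}(1+pl_i)\le e^{-h_i+pl}\le e^{-h_i\sigma/\tau}.$$
By (6), the first factor in each term of (9) has expectation at most $e^{-\sigma|J|}=\varepsilon^{|J|}$. So (9) has expectation at most $((1+K^2)\varepsilon)^{|J_\tau|}$. Lemma A.1(4) and Jensen's inequality give
$$\mathbb E_B\,H(W\mid\Pi,x_B)\ge|J_\tau|\big(\sigma-\log(1+K^2)\big).\tag{10}$$

*Conclusion.* Subtract (10) from (8). By Lemma A.1(2) and the independence of $x$ and $\Pi$,
$$p\sum_{i\in S}\operatorname{MI}(x_i;\Pi,W)\le\mathbb E_B\operatorname{MI}(x_B;W\mid\Pi)\le C_2|J_\tau|\log k .$$
Taking $J=J_\tau$ in (6) gives $\tau|J_\tau|\le|S|\log(l+1)$. Together with (7), for $C$ large,
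$$\frac1{|S|}\sum_{i\in S}\operatorname{MI}(x_i;\Pi,W)\le\frac{C_3\log k}{\tau-\sigma}\le\frac{\eta^2}2 .$$

An output resolves effect $i$ for at most one value of $x_i$. If $x_i$ were independent of $(\Pi,W)$, the success probability would thus be at most $1/(1+l_i)$. By Lemma A.1(3) and concavity of the square root, the advantage in the modified experiment is at most $\eta/2$. ∎

### B.4. Proof of Theorem 3.9

Since $s\le k$, the block size satisfies $\nu\ge\max(2,\log k)$. We also have $k^2\log k\le s\nu^2$ and $\log n\ge C\nu/2$. With $\delta=1/k$, the error bound is $\varepsilon_n=k^{2C_0}n^{-1/2}$. Replacing it in the lattice by a rational number within a factor of two affects only constants.

If $\nu\ge k$, there are at most $(l+1)^\nu$ branches, and $\rho\le\nu\log(l+1)$. The search takes polynomial time, and Theorem 3.4(1) applies.

Suppose that $\nu<k$. The running time is $2^{O(\nu)}$ times a polynomial in $n$, and hence is polynomial in $n$. On the event of Lemma 3.2, the true branch gives a lattice point within distance $\sqrt{k+s}$ of the target. Since $k\le m\le(l+1)k$, Lemma A.2 yields
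$$\|\hat z\|_\infty\le\Lambda,\qquad\|\operatorname{res}(\hat z)\|_\infty\le\Lambda\varepsilon_n,\qquad\Lambda=k^{C_1k/\nu}.$$
By (3), $\|\Pi^\top(\beta(\hat z)-\beta)\|_\infty\le2\Lambda\varepsilon_n$.

Call $z\in\mathbb Z^m$ *bad* if $\|z\|_\infty\le\Lambda$ and $\|\beta(z)-\beta\|_\infty\ge1/(8K)$. The set of bad vectors does not depend on $\Pi$. Because the first stage is complete, (4) applies to all $s$ instruments. The probability that some bad $z$ satisfies $\|\Pi^\top(\beta(z)-\beta)\|_\infty\le2\Lambda\varepsilon_n$ is at most
$$(3\Lambda)^m(16K^2\Lambda\varepsilon_n)^s\le\exp\Big(\frac{C_2k^2\log k}\nu+s\log\varepsilon_n\Big)\le\exp\Big(s\big(C_3\nu-\tfrac12\log n\big)\Big).$$
For $C$ large, this is at most $e^{-2\nu}\le1/(2k)$. So $\hat z$ is not bad, except on an event of total probability at most $1/k$.

Finally, $\log\Lambda\le C_1\nu$, so $(l+1)\Lambda\varepsilon_n\le1/(8K)$ for $C$ large. It follows that $\|\hat\beta(\hat z)-\beta\|_\infty\le1/(4K)$. The true candidates are $1/K$ apart and are estimated within $\varepsilon_n\le1/(8K)$. Step 3 therefore selects the correct candidate for every treatment. ∎

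### B.5. Proof of Theorem 3.11

Put
$$d=\lfloor c_1k/\log k\rfloor,\qquad t=\lfloor\sqrt s\rfloor,\qquad q=2^t,\qquad g=\lfloor d/s\rfloor,$$
where $c_1\le1$ is fixed in Step 3. We have $s\le d$, so $g\ge1$ and $t\le\sqrt d$.

If $t<3\log_2d$, then $\sqrt s\le6\log k$. Take $\tau=h([k])/(2s)$. Then $S_\tau=[k]$ and $2\tau\ge k\log2/(6\sqrt s\log k)$. For $c_2\le1/20$ and large $k$, Theorem 3.7(2) proves the claim.

From now on, assume $t\ge3\log_2d$. We have $tg\ge d/(4\sqrt s)$ and $\log n\le(2c_2/c_1)\,d/\sqrt s$. For $c_2$ small, it follows that
$$q^g\ge\sqrt n .\tag{11}$$
Suppose that an $\alpha$-efficient estimator has advantage greater than $\eta$. Let $\hat x_i\in Q_i$ index the slope nearest to its $i$th output. Whenever effect $i$ is resolved, $\hat x_i=x_i$.

**Step 1: Reduction to binary choices.** Independently for each $i$, draw a uniform ordered pair $(u_i^0,u_i^1)$ of distinct elements of $Q_i$ and a uniform bit $\xi_i$. Set
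$$x_i=u_i^{\xi_i},\qquad\bar x_i=u_i^{1-\xi_i},\qquad\Delta_i=\theta_{i,u_i^1}-\theta_{i,u_i^0}.$$
Then $x$ is a uniform branch and $1/K\le|\Delta_i|\le2K$. Define the score
$$Z=\frac1k\sum_{i=1}^k\frac{l_i}{1+l_i}\big(\mathbf 1[\hat x_i=x_i]-\mathbf 1[\hat x_i=\bar x_i]\big)\in[-1,1].$$
In the random-branch experiment, $\bar x_i$ is uniform on $Q_i\setminus\{x_i\}$ given $x$ and the data. So the $i$th summand has mean $\mathbb P(\hat x_i=x_i)-1/(1+l_i)$, and $\mathbb EZ>\eta$.

**Step 2: Writing digits into the first stage.** Let $V=(v_1,\dots,v_k)$, with $v_i\in\{0,\dots,q-1\}^d$, be independent of the variables in Step 1. Put $\mu=k^{-3}$. Independently draw $\pi^0_{ij}$ from $f$ and $\zeta_{ij}$ uniformly from $[0,1)$, and set $\phi_{ij}=\lfloor\Delta_i\pi^0_{ij}/\mu\rfloor$. Define $\Pi$ by
$$\Delta_i\pi_{ij}=\mu\Big(\phi_{ij}+\sum_{a=1}^gq^{-a}\,v_{i,(j-1)g+a}+q^{-g}\zeta_{ij}\Big).\tag{12}$$
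Generate the sample from (2) with $y=\Pi^\top\beta(x)$, run the estimator, and compute $Z$.

Suppose that $V$ is uniform. Then the last two terms in the bracket sum to a uniform variable on $[0,1)$. Given the variables of Step 1, the $\pi_{ij}$ are independent, and each has the density obtained by averaging $f$ over cells of length $\mu/|\Delta_i|\le K\mu$. The variation bound on $f$ shows that this density is within $K^2\mu$ of $f$ in $L^1$. There are at most $k^2$ entries, so the experiment is within total variation $K^2/k$ of the one in Step 1. Hence
$$\mathbb E_{\mathrm{unif}}Z\ge\eta-o(1).\tag{13}$$

**Step 3: LWE digits hide the branch.** Now let $v_i=\mathbf Aw_i+e_i\bmod q$, with one matrix $\mathbf A$ and independent pairs $(w_i,e_i)$ distributed as in $\operatorname{LWE}(d,t)$. We have
$$y_j=\sum_i\pi_{ij}\theta_{i,u_i^0}+\sum_i\xi_i\Delta_i\pi_{ij}.$$
Let $y'_j=y_j-\mu q^{-g}\sum_i\xi_i\zeta_{ij}$. By (11), $\|y-y'\|_2\le k^{-3/2}n^{-1/2}$. By Lemma 3.1, generating the sample with $y'$ instead of $y$ changes $\mathbb EZ$ by $o(1)$. We make this change.

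Let $F$ collect the pairs $(u_i^0,u_i^1)$ and all of $\pi^0_{ij},\zeta_{ij},\mathbf A,w_i,e_i$. It is independent of $\xi$ and determines $\Pi$. Consider the integer vector
$$W=\Big(\big(\textstyle\sum_i\xi_i\phi_{ij}\big)_{j\in[s]},\ \ \sum_i\xi_iw_i,\ \ \sum_i\xi_ie_i,\ \ \big\lfloor q^{-1}\sum_i\xi_iv_i\big\rfloor\Big)\in\mathbb Z^{s+3d}.$$
Given $\mathbf A$, its second and third blocks determine $\sum_i\xi_iv_i$ modulo $q$. The fourth block then determines this sum over the integers. By (12), $y'$ is a function of $(F,W)$. Thus the sample depends on $\xi$ only through $(F,W)$.

Every coordinate of $W$ has second moment at most $k^{C_1}$, whatever the size of $q$. By Lemma A.1(1) and (2),
$$\sum_i\operatorname{MI}(\xi_i;F,W)\le\operatorname{MI}(\xi;W\mid F)\le H(W)\le C_2d\log k\le\frac{\eta^2k}8,$$
where we take $C_2\ge1$ and fix $c_1=\eta^2/(8C_2)$.

The $i$th summand of $Z$ lies in $[-1,1]$, and it would have mean zero if $\xi_i$ were independent of $(F,W)$. By Lemma A.1(3), its mean is at most $\sqrt{2\operatorname{MI}(\xi_i;F,W)}$. Averaging over $i$ and returning from $y'$ to $y$, we obtain
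$$\mathbb E_{\mathrm{LWE}}Z\le\eta/2+o(1).\tag{14}$$

**Step 4: The distinguisher.** For large $k$, (13) and (14) differ by at least $\eta/4$. Replace the uniform vectors $v_i$ by LWE vectors one at a time. At some index $i_0$, the replacement changes $\mathbb EZ$ by at least $\eta/(4k)$.

Given a challenge $(\mathbf A,v)$, set $v_{i_0}=v$. Generate the earlier vectors as LWE vectors from $\mathbf A$ and the later ones uniformly, and run Step 2. All other randomness is independent of the challenge. This includes the $n$ copies of $(\mathbf I,\mathbf U,R)$ and the estimator's coins. By averaging, we can fix it without reducing the gap.

The score is a linear combination of $2k$ indicators whose coefficients have absolute sum at most $2$. One of these indicators therefore distinguishes the two challenge distributions with advantage at least $\eta/(8k)$, which exceeds $d^{-3}$ for large $k$.

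It remains to compute this indicator by a small circuit. The at most $k^3$ bits of $V$ are obtained from the challenge by integer arithmetic. By (2) and (12), each entry of the sample is an affine function of these bits, with fixed real coefficients. Comparing such an entry with a binary number is a threshold function of the bits involved. By Lemma A.3 and binary search, the estimator's rounded and clipped input is computed exactly by a circuit of size $(nk)^{O(\alpha)}$. The indicator is then obtained by comparing one output of the estimator with at most two constants.

The logarithm of the total size is at most
$$C_3\alpha(\log n+\log k)\le C_3\alpha\Big(\frac{2c_2}{c_1}\cdot\frac dt+\log k\Big).$$
Since $d/t\ge\sqrt d$, the size is below $2^{c_0d/t}$ when $c_2$ is small and $k$ is large. This contradicts Assumption 3.10. ∎

### B.6. Proof of Proposition 3.12

Take $\delta=1/k$. Let $\hat z$ minimize $\|\operatorname{res}(z)\|_\infty$ over all $z\ge0$ with $\sum_uz_{iu}=1$ for each $i$. This is a linear program, and the true branch is feasible. On the event of Lemma 3.2, the vector $v=\beta(\hat z)-\beta$ satisfies $\|\Pi^\top v\|_2\le2\sqrt k\,\varepsilon_n$.

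Each list has at most two entries, one of which is $\beta_i$. So $v$ lies in a closed orthant that does not depend on $\Pi$. If $\Omega$ is the intersection of this orthant with the unit sphere, then $\mathbb E\max_{v'\in\Omega}g^\top v'\le\sqrt{k/2}$. Lemma A.4 with $a=\sqrt{2\log(2k)}$ gives $\|v\|_2\le\|\Pi^\top v\|_2$ with probability at least $1-1/(2k)$. Therefore
$$\|\hat\beta(\hat z)-\beta\|_\infty\le(2\sqrt k+1)\,\varepsilon_n<\frac1{2K}$$
for $n\ge k^C$. ∎
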